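\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\let\epsilon\varepsilon
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[Resistance-balanced decompositions of metric graphs]{Existence of resistance-balanced decompositions of metric graphs with a universal Dirichlet-Neumann convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask whether every quantum graph can be split into two halves on which iterative substructuring converges at a universal rate. We consider the operator $-(cu')'+pu$, allow cuts inside the edges, and measure subgraphs by $\int dx/c$, which is proportional to length if $c$ is constant. We prove that every finite connected quantum graph has a decomposition into two subgraphs, each of $49$ to $51$ percent of its size, for which the Dirichlet-Neumann preconditioned Schur complement has condition number at most an absolute constant. The bound holds for all topologies, edge lengths and coefficients, and for all finite element meshes that resolve the coefficients and contain the interface. No coarse space is used. The same statement is false for the Neumann-Neumann method with equal weights. Our result is an existence theorem, and the constant we obtain is very large.
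\end{abstract}

\maketitle

\section{Introduction}
Elliptic equations on networks of one-dimensional segments describe diffusion, conduction and random fields on branched structures. Large problems of this kind are often solved by splitting the network into parts and reducing the equations to the points that the parts share \cite{AB,Holden,KMS}.

Let $\sG$ be a finite metric graph. We study the problem
\begin{equation}\label{eq:pde}
-(c_eu_e')'+p_eu_e=f_e\qquad\text{on every edge } e,
\end{equation}
where $u$ is continuous on $\sG$ and the outgoing fluxes $c_eu_e'$ sum to zero at every vertex. The graph together with this operator is called a quantum graph. Arioli and Benzi \cite{AB} analysed its finite element approximation. Kov\'acs and V\'aghy \cite{KV} proved that, for any fixed decomposition into subgraphs, the Neumann-Neumann method converges at a rate independent of the mesh size. For two subgraphs with local Schur complements $S_1$ and $S_2$, this method preconditions $S=S_1+S_2$ with $S_1^{-1}+S_2^{-1}$. The Dirichlet-Neumann variant, also described in \cite{KV}, uses $S_2^{-1}$.

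The constants in \cite{KV} come from trace and extension estimates on the subgraphs, so they depend on the decomposition. This dependence is real, even on a circle (see Section \ref{sec:examples}). On Euclidean domains one controls it by choosing subdomains of regular shape, which have bounded Sobolev extension constants \cite{BW,Jones,TW}. A metric graph has no ambient geometry and hence no evident supply of regular subgraphs. This raises the question of whether every quantum graph has a good balanced decomposition at all.

We know of no earlier work on this question. The network preconditioner of \cite{GHM} uses a coarse space and assumes homogeneity and connectivity of the network. The closest results are those on subgraph preconditioners and spectral sparsifiers \cite{BSS,ST}, in particular the versions that do not reweight the edges \cite{AGM,MSS}. These keep all vertices and count edges, so they remove only a negligible part of a graph whose spanning trees carry nearly all of its length. The subspace sparsifiers of \cite{LS} discard vertices as well, but they contract and reweight edges. Neither operation is available in a domain decomposition.

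We answer the question in the affirmative for the Dirichlet-Neumann method, when subgraphs are measured by $\int dx/c$ and edges may be cut. First, we show that every quantum graph has a subgraph of approximately any prescribed relative size from which functions extend with a bounded increase of energy. The bound depends only on that size and on the tolerance (Proposition \ref{prop:extension}). Then we deduce a condition number bound that is independent of the graph, the coefficients and the mesh, provided that the mesh resolves the coefficients and contains the interface (Theorem \ref{thm:main}). The bound extends to Neumann-Neumann methods with a sufficiently small weight on one subgraph. With equal weights it fails already on a star with three edges (Proposition \ref{prop:star}).

The proof combines the paving theorem of Marcus, Spielman and Srivastava \cite{MSS} with an inequality for effective resistances in $3$-edge-connected graphs (Lemma \ref{lem:resistance}). For edge connectivity at least five, such an inequality follows from the work of Cinkir \cite{Cinkir} on the tau constant conjecture of Baker and Rumely \cite{BR}. That conjecture was recently proved by Wang \cite{Wang}. We give a direct proof of the inequality we need, starting from the two-forest identities of \cite{KKW,RSW}. We use it only as a tool and claim no priority for it.

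Section 2 fixes the notation and recalls the Schur complement system and the paving theorem. The decomposition is constructed and analysed in Section 3. Section 4 contains examples that show the role of the decomposition, the weights and the relative size.

\section{Preliminaries}
All graphs are finite, and loops and parallel edges are allowed. We assume that $c$ is positive and Lipschitz on each closed edge, that $p\in L^\infty(\sG)$ is bounded below by a positive number, and that $f\in L^2(\sG)$. We write $H^1(\sG)$ for the space of continuous functions on $\sG$ that belong to $H^1$ on each edge.

\subsection{Subgraphs and energies}
A \emph{subgraph} is a finite union of nondegenerate closed subintervals of edges. It need not be connected. It becomes a union of edges after we insert vertices of degree two, which does not change \eqref{eq:pde}. A \emph{decomposition} of $\sG$ is a pair of subgraphs with $\sG_1\cup\sG_2=\sG$ and finite interface $\Gamma=\sG_1\cap\sG_2$. For $X\subset\sG$ we define
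\[
|X|=\int_X\frac{dx}{c},\qquad \cD_X(u)=\int_Xc\,(u')^2\,dx,\qquad \fa_X(u)=\cD_X(u)+\int_Xpu^2\,dx.
\]
Thus $|X|$ is the sum of the resistances of the segments of $X$. The substitution $dy=dx/c$ preserves all three quantities and replaces $(c,p)$ by $(1,cp)$. When $c=1$ we call $|X|$ the length of $X$ and write $\ell_e=|e|$.

A subgraph $\sG'\subset\sG$ is a \emph{$\Lambda$-extension subgraph} if for every $u\in H^1(\sG)$ there is a $\tilde u\in H^1(\sG)$ with
\[
\tilde u=u\text{ on }\sG',\qquad \fa_{\sG}(\tilde u)\le\Lambda\,\fa_{\sG'}(u).
\]
Every element of $H^1(\sG')$ is the restriction of an element of $H^1(\sG)$, so this is the usual extension property.

\subsection{FEM and Schur complement systems}
Let $\sG$ be connected and fix a decomposition. We use continuous piecewise linear elements on a mesh whose nodes include the vertices and $\Gamma$. We say that the mesh \emph{resolves the coefficients} if every element $\tau$, of ordinary length $h_\tau$, satisfies
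\begin{equation}\label{eq:mesh}
\max_\tau c\le2\min_\tau c,\qquad h_\tau\int_\tau p\,dx\le\min_\tau c.
\end{equation}
This holds whenever the mesh size is below a threshold that depends only on $c$ and $p$.

The local Schur complements are the positive definite matrices defined by
\begin{equation}\label{eq:schur}
u_\Gamma^\top S_iu_\Gamma=\min\{\fa_{\sG_i}(v):v|_\Gamma=u_\Gamma\},\qquad i=1,2,
\end{equation}
where $v$ runs over the finite element functions on $\sG_i$, see \cite[Lemma 3.1]{KV}. In the \emph{continuous setting} $v$ runs over $H^1(\sG_i)$ instead. Eliminating the interior unknowns gives a system $Su_\Gamma=g_\Gamma$ with $S=S_1+S_2$. We consider the weighted Neumann-Neumann preconditioners
\[
B_t=t^2S_1^{-1}+(1-t)^2S_2^{-1},\qquad 0\le t\le1.
\]
The choice $t=1/2$ gives equal weights, and $t=0$ gives the Dirichlet-Neumann method. Simultaneous diagonalization of $S_1$ and $S_2$ shows that the eigenvalues of $B_tS$ are
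\begin{equation}\label{eq:eigs}
t^2(1+\mu^{-1})+(1-t)^2(1+\mu)=1+\big(t\mu^{-1/2}-(1-t)\mu^{1/2}\big)^2,
\end{equation}
where $\mu$ runs over the eigenvalues of $S_2^{-1}S_1$. We denote the least such $\mu$ by $\mu_{\min}$, and the ratio of the extreme eigenvalues of $B_tS$ by $\kappa(B_tS)$.

\subsection{Paving}
We use the following form of the solution of the Kadison-Singer problem.

\begin{thm}[{\cite[Corollary 1.5]{MSS}}]\label{thm:MSS}
Let $v_1,\dots,v_n\in\mathbb{R}^d$ satisfy $\sum_jv_jv_j^\top\le I$ and $\|v_j\|^2\le\beta$ for all $j$, where $\beta>0$. For every positive integer $r$ the indices can be partitioned into $r$ sets, each of which satisfies
\[
\Big\|\sum_{j\in J}v_jv_j^\top\Big\|\le\big(r^{-1/2}+\beta^{1/2}\big)^2.
\]
\end{thm}

In \cite{MSS} the sum equals $I$. The version above follows by adding short vectors that make up the difference.

\section{Construction of the decomposition}
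We obtain $\sG_2$ by repeatedly deleting a fixed proportion of the graph. A part with two ends can be deleted if the rest of the graph offers a bypass of comparable resistance. We first show that such parts are plentiful, then that many of them can be deleted at once, and finally we account for the potential. Until Proposition \ref{prop:extension} we assume that $c=1$.

\subsection{Effective resistances}
We start with a combinatorial lemma. Consider a cycle with a finite multiset of \emph{chords}, each joining two distinct vertices of the cycle. An \emph{arc} is a nonempty proper set of consecutive vertices. An \emph{exit} of an arc is a chord with exactly one end in it. An arc is \emph{admissible} if it has at most two exits and all of them have the same end in the arc. Two distinct edges $e,f$ of the cycle cut it into two arcs, and we call the pair $\{e,f\}$ admissible if at least one of these arcs is admissible.

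\begin{lemma}\label{lem:chords}
If every arc has an exit, then the admissible pairs can be oriented so that for each $e$ there are at most six $f$ with $e\to f$.
\end{lemma}
\begin{proof}
Draw the cycle as a circle, and draw each admissible pair as the segment between the midpoints of its edges. We claim that each segment crosses at most two others. Granting this, we colour the segments with three colours so that crossing segments get different colours. Each colour class is a simple outerplanar graph. All its subgraphs have a vertex of degree at most two, so it has an orientation with outdegrees at most two. This gives the lemma.

To prove the claim, let $I$ and $I'$ be admissible arcs of two crossing pairs. Let $x\in I$ and $x'\in I'$ be the common ends of their exits. The sets
\[
J_1=I\setminus I',\qquad J_2=I\cap I',\qquad J_3=I'\setminus I
\]
and the complement $J_4$ of $I\cup I'$ are arcs. Suppose that $x\in J_1$. Then no chord joins $J_2$ to $J_3\cup J_4$. If $x'\in J_3$, then no chord joins $J_2$ to $J_1$ either, and $J_2$ has no exit. If $x'\in J_2$, then no chord joins $J_3$ to $J_1\cup J_4$, and $J_3$ has no exit. Hence $x\in J_2$, and by symmetry $x'\in J_2$.

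It follows that all exits of $J_1$, $J_3$ and $J_4$ end in $J_2$. An exit of $J_4$ is an exit of both $I$ and $I'$, so $x=x'$. Since $I$ and $I'$ have at most two exits each, $J_1$ and $J_3$ have exactly one exit each, and these exits end at $x$.

Suppose that two arcs $J\subsetneq J'$ start at the same place and avoid $x$, and that each has exactly one exit, which ends at $x$. Then the two exits are the same chord, and the arc $J'\setminus J$ has no exit. This is impossible. Therefore $J_1$ and $J_3$, and with them $I'$, are determined by $I$ and by the end of $I$ at which $J_1$ lies. This proves the claim.
\end{proof}

Let $\sH$ be a connected metric graph, viewed as a network with resistances $\ell_e$. Let $r_e$ be the effective resistance in $\sH$ between the ends of $e$. If $e$ is not a bridge, let $\rho_e$ be the least energy $\sum_f\ell_fj_f^2$ of a circulation $j$ with $|j_e|=1$. By Thomson's principle, $\rho_e-\ell_e$ is the effective resistance between the ends of $e$ in $\sH-e$. The parallel law then gives $\ell_e-r_e=\ell_e^2/\rho_e$. We call $\sH$ $3$-edge-connected if at least three edges leave every nonempty proper set of vertices.

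\begin{lemma}\label{lem:resistance}
If $\sH$ is $3$-edge-connected, then
\[
z:=\sum_e\frac{\ell_e^2}{\rho_e}\ge\frac{|\sH|}{250}.
\]
\end{lemma}
\begin{proof}
A loop contributes its full length to $z$ and does not affect the other edges. So we may assume that there are no loops and at least two vertices. Put $L=|\sH|$. For a set $A$ of edges let $w(A)=\Psi^{-1}\prod_{e\notin A}\ell_e$, where $\Psi$ is chosen so that the spanning trees $T$ have total weight one. Kirchhoff's formula reads $\sum_{T\ni e}w(T)=r_e/\ell_e$.

Below, $F$ denotes a spanning forest with two components and $\partial F$ the set of edges joining them. Let $w_k$ be the total weight of the $F$ for which $\partial F$ has $k$ edges. Then $w_k=0$ for $k<3$. Further, $U$ denotes a connected spanning subgraph with exactly one cycle $C_U$. Deleting an edge from a spanning tree, or adding one, gives
\begin{equation}\label{eq:counts}
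\sum_kkw_k=\sum_er_e=L-z,\qquad \sum_Uw(U)\sum_{e\in C_U}\ell_e^2=z.
\end{equation}

\emph{Step 1: small cuts have large weight.} We recall the two-forest identity of \cite{KKW} and \cite[(5.12)]{RSW}, together with its derivation. Let $g$ be the Green matrix of the network grounded at a vertex $q$. By the all-minors matrix-tree theorem, $g_{xx}$ is the weight of the two-component spanning forests that separate $x$ from $q$. Similarly, $g_{xx}g_{yy}-g_{xy}^2$ is the weight of the three-component spanning forests that separate $x$, $y$ and $q$ pairwise. The component of $F$ that avoids $q$ has one more vertex than edges, so
\[
\sum_kw_k=\sum_xg_{xx}-\sum_{e=xy}\frac{g_{xx}g_{yy}-g_{xy}^2}{\ell_e}.
\]
For fixed $x\ne q$ we have $\sum_{e=xy}(g_{xx}-g_{xy})/\ell_e=1$. We insert this factor in the first sum and put $a_e=g_{xx}-g_{xy}$ and $b_e=g_{yy}-g_{xy}$. Since $a_e+b_e=r_e$, we obtain
\[
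\sum_kw_k=\sum_e\frac{a_e^2+b_e^2-a_eb_e}{\ell_e}\ge\sum_e\frac{r_e^2}{4\ell_e}\ge\sum_e\frac{2r_e-\ell_e}{4}=\frac{L-2z}{4}.
\]
With \eqref{eq:counts} this yields
\begin{equation}\label{eq:smallcuts}
2w_3+w_4\ge\sum_k(5-k)w_k\ge\frac L4-\frac{3z}2.
\end{equation}

\emph{Step 2: small cuts produce admissible pairs.} Given $U$, contract its edges outside $C_U$. The edges of $\sH$ outside $U$ that do not become loops are then chords of $C_U$. Every arc has an exit, because $\sH$ is $3$-edge-connected. Define
\[
X=\sum_Uw(U)\sum_{\{e,f\}\text{ admissible}}\ell_e\ell_f.
\]
The relation $U=F+e+f$ is a bijection between forests $F$ with a pair $\{e,f\}\subset\partial F$ and graphs $U$ with a pair $\{e,f\}\subset C_U$. Under it $w(F)=w(U)\ell_e\ell_f$, and the exits of the two arcs are the edges of $\partial F\setminus\{e,f\}$.

If $\partial F$ has three edges, then all three pairs are admissible. Suppose that it has four, and consider their four ends, with multiplicity, in one tree of $F$. Pair these ends so that the two connecting paths have the least total length. Then the paths share no edge. For either of the two pairs, the path of the other pair is contracted to a point, so both pairs are admissible. By \eqref{eq:smallcuts},
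\begin{equation}\label{eq:Xlower}
X\ge3w_3+2w_4\ge\frac{3L}8-\frac{9z}4.
\end{equation}

\emph{Step 3: an upper bound for $X$.} For each $U$ take the orientation of Lemma \ref{lem:chords} and put $s_f=\sum_{e\to f}\ell_e$. In $\sum_fs_f^2$ each ordered pair $(e,e')$ occurs at most six times. Suppose that $e\ne e'$, $e\to f$ and $e'\to f$. A chord that separates $e$ from $e'$ also separates $f$ from one of them. Hence there are at most four such chords, and $\partial(U-e-e')$ has at most six edges. Using \eqref{eq:counts}, we find
\[
\sum_Uw(U)\sum_fs_f^2\le6\Big(z+\sum_{k\le6}k(k-1)w_k\Big)\le6\big(z+5(L-z)\big)\le30L.
\]
Since $X=\sum_Uw(U)\sum_f\ell_fs_f$, the Cauchy-Schwarz inequality and \eqref{eq:counts} give $X\le(30zL)^{1/2}$. If $z<L/250$, then $X<0.35L$, whereas \eqref{eq:Xlower} gives $X>0.36L$. This contradiction completes the proof.
\end{proof}

\subsection{Removable pieces}
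A \emph{piece} of a connected metric graph $\sH$ is a connected open subset $P$ whose boundary consists of two points $a,b$, which may coincide. If $a\ne b$, let $R_P$ be the effective resistance between $a$ and $b$ in $\overline P$. Then $R_P\le|P|$. For $u\in H^1(\sH)$ we put
\[
q_P(u)=\frac{(u(a)-u(b))^2}{R_P}\quad\text{if }a\ne b,\qquad q_P(u)=0\quad\text{if }a=b.
\]
This is the least value of $\cD_P$ among the functions that agree with $u$ at $a$ and $b$. A finite family $\cP$ of disjoint pieces with union $O$ is \emph{$C$-removable} if
\[
\sum_{P\in\cP}q_P(u)\le C\,\cD_{\sH\setminus O}(u),\qquad u\in H^1(\sH).
\]
Every subfamily of a $C$-removable family is $C$-removable. Moreover, $\sH\setminus O$ is connected. Indeed, a function that is locally constant on it has $q_P=0$ for all $P$, so it extends to a locally constant function on $\sH$.

We fix the constants
\[
\delta=\frac1{3000},\qquad \alpha_0=\frac1{4\cdot10^9},\qquad C_0=6000.
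\]
The next lemma finds a removable family while leaving a small subgraph $\sZ$ untouched.

\begin{lemma}\label{lem:step}
Let $\sH$ be connected and let $\sZ$ be a connected subgraph with $0<|\sZ|\le\delta|\sH|$. Then there is a $C_0$-removable family of pieces in $\sH\setminus\sZ$ of total length at least $\alpha_0|\sH|$.
\end{lemma}
\begin{proof}
Subdivide so that $\sZ$ is a union of edges. Let $\sH^+$ be obtained by adding two parallel copies of each edge of $\sZ$, of the same length as that edge.

\emph{Step 1: series classes.} Two edges of $\sH^+$ that are not bridges are \emph{in series} if they lie on the same cycles. For distinct edges this means that deleting both disconnects the graph. Let $s$ be a series class with $k$ edges and let $e\in s$. The other edges of $s$ are bridges of $\sH^+-e$ and lie on a cycle through $e$. Thus $\sH^+-s$ has $k$ components, which the edges of $s$ join in a ring. Any other series class lies on a cycle of $\sH^+-e$, and hence in a single component of $\sH^+-s$. A circulation vanishes on bridges and has constant modulus on $s$. Therefore $\rho_e$ has a common value $\rho_s$ on $s$, and $\rho_s\ge\ell_s:=\sum_{e\in s}\ell_e$.

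Contract all bridges and all but one edge of each class $s$, and give the remaining edge the length $\ell_s$. This is the $3$-edge-connectivization of \cite{CV}. The resulting graph has no cut with one or two edges. The contracted edges form a forest, so the circulations of the two graphs correspond bijectively, and their energies agree. Lemma \ref{lem:resistance} gives
\[
\sum_s\frac{\ell_s^2}{\rho_s}\ge\frac1{250}\sum_s\ell_s.
\]
Since $\ell_s\le\rho_s$, the classes with $\rho_s\le500\ell_s$ have total length at least $\sum_s\ell_s/500$. Call these classes \emph{good}, and also call $s=\{e\}$ good for every bridge $e$. The good sets have total length at least $|\sH|/500$.

Each edge of $\sZ$, and each copy, forms a series class by itself. We discard these classes, whose total length is $3|\sZ|\le|\sH|/1000$. The remaining good sets have total length at least $|\sH|/1000$.

\emph{Step 2: disjoint pieces.} For a remaining good set $s$, let $\sH_s$ be the component of $\sH^+-s$ that contains $\sZ$, and put $P_s=\sH^+\setminus\sH_s$. By the ring structure, or directly if $s$ is a bridge, $P_s$ is a piece. It lies in $\sH\setminus\sZ$ and contains the open edges of $s$.

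Any two of these pieces are nested or disjoint. Indeed, a second good set $s'$ lies either in $P_s$ or in $\sH_s$. If $s'\subset P_s$, then $\sH_s\subset\sH_{s'}$, so $P_{s'}\subset P_s$. The case $s\subset P_{s'}$ is symmetric. If $s'\subset\sH_s$ and $s\subset\sH_{s'}$, then the connected set $P_s$ avoids $s'$ and meets $\sH_{s'}$, so it is disjoint from $P_{s'}$. Hence the maximal pieces form a disjoint family $\cP_0$ of total length at least $|\sH|/1000$.

Let $P=P_s\in\cP_0$ have distinct boundary points $a,b$, and let $R'$ be the effective resistance between them in $\sH_s$. A unit circulation through $s$ consists of a unit flow across $\overline P$ and a unit flow back through $\sH_s$. Thus $\rho_s=R_P+R'$ and $R_P\ge\ell_s\ge\rho_s/500$. The effective resistance between $a$ and $b$ in $\sH^+$ is $R_PR'/\rho_s$, and so
\begin{equation}\label{eq:leverage}
q_P(u)\le\frac{R'}{\rho_s}\,\cD_{\sH^+}(u)\le\Big(1-\frac1{500}\Big)\cD_{\sH^+}(u),\qquad u\in H^1(\sH^+).
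\end{equation}

\emph{Step 3: paving.} Consider the edgewise linear functions on $\sH^+$ modulo constants, with squared norm $\cD_{\sH^+}$. On this Euclidean space each $q_P$ is the square of a linear functional. The sum of the $q_P$ over $\cP_0$ is at most $\cD_{\sH^+}$, because the pieces are disjoint. By \eqref{eq:leverage} we can apply Theorem \ref{thm:MSS} with $\beta=1-1/500$ and $r=2000^2$. Note that $r^{-1/2}+\beta^{1/2}\le1-1/2000$. The class $\cP$ of the partition with the greatest total length has length at least $\alpha_0|\sH|$, and
\begin{equation}\label{eq:paved}
\sum_{P\in\cP}q_P(u)\le\Big(1-\frac1{2000}\Big)\cD_{\sH^+}(u).
\end{equation}
This holds for all $u\in H^1(\sH^+)$, since linear interpolation preserves the left side and does not increase the right side.

Let $O$ be the union of $\cP$ and let $u\in H^1(\sH)$. Copy $u$ onto the added edges and replace it by the energy minimizer on each $P\in\cP$. The resulting function has energy at most $3\cD_{\sH\setminus O}(u)+\sum_Pq_P(u)$ on $\sH^+$. Inserting it in \eqref{eq:paved} gives $\sum_Pq_P(u)\le6000\,\cD_{\sH\setminus O}(u)$.
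\end{proof}

Lemma \ref{lem:step} may remove almost the whole graph. To reach a prescribed size we also need an upper bound on the removed length.

\begin{lemma}\label{lem:fine}
For every $\epsilon\in(0,1)$ there is a constant $C_1(\epsilon)$ with the following property. If $\sH$ and $\sZ$ are as in Lemma \ref{lem:step}, then there is a $C_1(\epsilon)$-removable family in $\sH\setminus\sZ$ of total length between $\alpha_0\epsilon|\sH|$ and $\epsilon|\sH|$.
\end{lemma}
\begin{proof}
Start with the family of Lemma \ref{lem:step}. Suppose that the current family is $C$-removable, with $C\ge1$, and contains a piece $P$ with $|P|>\epsilon|\sH|$. Form $\sH'$ from $\overline P$ by joining the boundary points $a,b$ with a new edge of length $\delta|P|/2$. Let $\sZ'$ consist of this edge and a connected subgraph of $\overline P$ of length $\delta|P|/2$ that contains $a$.

Lemma \ref{lem:step}, applied to $\sH'$ and $\sZ'$, gives a family $\cP'$ with union $O'\subset P$. Its members are also pieces of $\sH$. Their total length is at least $\alpha_0\epsilon|\sH|$, and each has length at most $(1-\delta/2)|P|$. For $u\in H^1(\sH)$, extend $u|_{\overline P}$ linearly to the new edge. The energy on that edge is
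\[
\frac{2(u(a)-u(b))^2}{\delta|P|}\le\frac2\delta\,q_P(u)\le\frac{2C}\delta\,\cD_{\sH\setminus P}(u).
\]
Consequently
\[
\sum_{P'\in\cP'}q_{P'}(u)\le C_0\Big(\cD_{P\setminus O'}(u)+\frac{2C}\delta\,\cD_{\sH\setminus P}(u)\Big)\le\frac{2C_0C}\delta\,\cD_{\sH\setminus O'}(u).
\]
We replace the whole current family by $\cP'$ and repeat.

After $n$ replacements every piece has length at most $(1-\delta/2)^n|\sH|$. So the process stops after a number of steps bounded in terms of $\epsilon$, and the removability constant is bounded in terms of $\epsilon$ as well. At that point every piece has length at most $\epsilon|\sH|$, and the total length is at least $\alpha_0\epsilon|\sH|$. If the total exceeds $\epsilon|\sH|$, we pass to a subfamily of length between $\epsilon|\sH|/2$ and $\epsilon|\sH|$. Either a single piece has such a length, or we reach it by collecting pieces one at a time.
\end{proof}

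\subsection{Extension subgraphs}
To include the potential, we replace it by short edges leading to a grounded vertex. We place these edges in the protected subgraph $\sZ$, together with small parts of $\sG$ that control their energy.

\begin{lemma}\label{lem:potential}
For every $\epsilon\in(0,1)$ there is a constant $\Lambda_1(\epsilon)\ge1$ such that every quantum graph $\sG$ with $c=1$, connected or not, has a $\Lambda_1(\epsilon)$-extension subgraph $\sG'$ with
\[
(1-\epsilon)|\sG|\le|\sG'|\le\Big(1-\frac{\alpha_0\epsilon}2\Big)|\sG|.
\]
\end{lemma}
\begin{proof}
It suffices to treat each component, so let $\sG$ be connected. Put $L=|\sG|$ and $M=4/\delta=12000$. Let $\gamma:[0,2L]\to\sG$ be a unit speed walk that traverses each edge exactly twice, that is, an Euler tour of the doubled graph. Put $dm=(p\circ\gamma)\,dy$, and call an interval $J$ \emph{small} if $|J|\,m(J)\le M$. For $u\in H^1(\sG)$ and $v=u\circ\gamma$, the Cauchy-Schwarz inequality gives
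\begin{equation}\label{eq:poincare}
m(J)\big(v(y)-v(y')\big)^2\le M\int_J(v')^2,\qquad y,y'\in J,\quad J\text{ small}.
\end{equation}

Cut $[0,2L]$ from left to right into intervals with $|J|\,m(J)=M$ for as long as possible. If a remainder is left and it has a predecessor, merge the two. We obtain intervals $J_1,\dots,J_n$, each of which is a union of at most two adjacent small intervals. Put $m_j=m(J_j)$. One of the following holds:
\begin{enumerate}
\item[(a)] $|J_j|\,m_j\ge M$ for all $j$;
\item[(b)] $n=1$ and $|J_1|\,m_1<M$.
\end{enumerate}
Take the part of $J_j$ with the larger mass, divide it into $M$ intervals of equal length, and let $I_j$ be one of greatest mass. Then $I_j$ is small, $|I_j|\le|J_j|/M$ and $m(I_j)\ge m_j/(2M)$. Choose $y_j\in I_j$ and put
\[
x_j=\gamma(y_j),\qquad \sZ_0=\bigcup_j\gamma(I_j),\qquad N(u)=\sum_jm_ju(x_j)^2.
\]

Let $y_j^*$ be the common end of the two parts of $J_j$, or $y_j^*=y_j$ if there is only one part. Writing $v=v(y_j)+(v(y_j^*)-v(y_j))+(v-v(y_j^*))$ and using \eqref{eq:poincare}, we get
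\[
\int_{J_j}v^2\,dm\le3m_jv(y_j)^2+9M\int_{J_j}(v')^2.
\]
In the other direction, \eqref{eq:poincare} on $I_j$ gives
\[
m_jv(y_j)^2\le2M\,m(I_j)\,v(y_j)^2\le4M\int_{I_j}v^2\,dm+4M^2\int_{I_j}(v')^2.
\]
We sum over $j$ and recall that $\gamma$ covers $\sG$ twice. This yields
\begin{equation}\label{eq:lumping}
\fa_{\sG}(u)\le10M\big(\cD_{\sG}(u)+N(u)\big),\qquad N(u)\le8M^2\fa_{\sZ_0}(u).
\end{equation}

In case (a), form $\sH$ from $\sG$ by joining each $x_j$ to a new vertex $o$ with an edge of length $1/m_j\le|J_j|/M$. Let $\sZ$ be the union of $\sZ_0$ and the new edges. In case (b), put $\sH=\sG$ and $\sZ=\sZ_0$. In both cases $\sZ$ is connected, $L\le|\sH|\le2L$ and $|\sZ|\le4L/M\le\delta|\sH|$.

Apply Lemma \ref{lem:fine} with $\epsilon/2$ and write $C_1=C_1(\epsilon/2)$. The union $O$ of the pieces lies in $\sG\setminus\sZ_0$, and $\alpha_0\epsilon L/2\le|O|\le\epsilon L$. Put $\sG'=\sG\setminus O$. Since $\sH\setminus O$ is connected and each $x_j$ lies in $\sZ_0$, the set $\sG'$ has no isolated points. It is therefore a subgraph.

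Let $u\in H^1(\sG)$. In case (a), extend $u$ linearly to the new edges with $u(o)=0$, so that their total energy is $N(u)$. Let $\tilde u$ be obtained from $u$ by minimizing $\cD_P$ on each piece. In both cases removability gives
\[
\cD_{\sG}(\tilde u)\le(1+C_1)\big(\cD_{\sG'}(u)+N(u)\big).
\]
Since $N(\tilde u)=N(u)$ and $\sZ_0\subset\sG'$, we conclude from \eqref{eq:lumping} that
\[
\fa_{\sG}(\tilde u)\le10M(2+C_1)(1+8M^2)\,\fa_{\sG'}(u).\qedhere
\]
\end{proof}

We now return to general $c$.

\begin{prop}\label{prop:extension}
For every $\epsilon\in(0,1)$ there is a constant $K=K(\epsilon)\ge1$ with the following property. For every quantum graph $\sG$ and every $\sigma\in(0,1)$ there is a $K\sigma^{-K}$-extension subgraph $\sG_2$ with
\begin{equation}\label{eq:size}
(1-\epsilon)\sigma|\sG|\le|\sG_2|\le\sigma|\sG|.
\end{equation}
\end{prop}
\begin{proof}
After the substitution $dy=dx/c$ we may assume that $c=1$. Apply Lemma \ref{lem:potential} repeatedly, each time to the subgraph just obtained. Stop at the first step $n$ at which the length is at most $\sigma|\sG|$. Each step keeps at least the fraction $1-\epsilon$, so \eqref{eq:size} holds. Moreover, $(1-\alpha_0\epsilon/2)^{n-1}>\sigma$, and hence
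\[
n\le1+\frac2{\alpha_0\epsilon}\log\frac1\sigma.
\]
Extending successively through the $n$ steps gives the constant $\Lambda_1(\epsilon)^n$. This is at most $K\sigma^{-K}$ for a suitable $K(\epsilon)$.
\end{proof}

\subsection{Convergence}
It remains to pass from the extension property to the Schur complements. This step follows the classical analysis of the Dirichlet-Neumann method \cite{BW,TW} and gives our main theorem.

\begin{thm}\label{thm:main}
Let $\epsilon,\sigma\in(0,1)$ and put $\Lambda=K\sigma^{-K}$, with $K=K(\epsilon)$ as in Proposition \ref{prop:extension}. Every connected quantum graph has a decomposition $\sG=\sG_1\cup\sG_2$ that satisfies \eqref{eq:size}, where $|X|=\int_Xdx/c$, and has the following property. In the continuous setting, and for every mesh that satisfies \eqref{eq:mesh} and has the vertices and $\Gamma$ among its nodes,
\[
S_2\le S\le4\Lambda S_2.
\]
The spectrum of $B_tS$ lies in $[1,4\Lambda]$ for $t=0$, and more generally for $0\le t\le\min\{1,\mu_{\min}^{1/2}\}$. For these $t$ the iteration
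\[
u_\Gamma^{n+1}=u_\Gamma^n+\frac1{4\Lambda}B_t\big(g_\Gamma-Su_\Gamma^n\big)
\]
contracts the error in the $S$-norm with factor at most $1-1/(4\Lambda)$.

In particular, for $\sigma=1/2$ and $\epsilon=1/50$ we have $0.49|\sG|\le|\sG_i|\le0.51|\sG|$ for $i=1,2$, and $\kappa(S_2^{-1}S)$ is bounded by an absolute constant.
\end{thm}
\begin{proof}
Take $\sG_2$ from Proposition \ref{prop:extension} and let $\sG_1$ be the closure of its complement. Given $u_\Gamma$, let $u$ be the minimizer in \eqref{eq:schur} on $\sG_2$. It has an extension $\tilde u$ with
\[
\fa_{\sG_1}(\tilde u)\le(\Lambda-1)\,u_\Gamma^\top S_2u_\Gamma.
\]
In the continuous setting this gives $S_1\le(\Lambda-1)S_2$.

In the discrete setting let $I_h$ be the nodal interpolation operator and let $\tau$ be an element. The first condition in \eqref{eq:mesh} gives $\cD_\tau(I_h\tilde u)\le2\cD_\tau(\tilde u)$. We also have $|\tilde u-I_h\tilde u|^2\le h_\tau\int_\tau(\tilde u')^2$ pointwise on $\tau$. The second condition then gives $\int_\tau p(\tilde u-I_h\tilde u)^2\le\cD_\tau(\tilde u)$. Hence $\fa_\tau(I_h\tilde u)\le4\fa_\tau(\tilde u)$. Since $I_h\tilde u=u_\Gamma$ on $\Gamma$, we obtain $S_1\le4(\Lambda-1)S_2$. This proves the first assertion.

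If $0\le t\le\min\{1,\mu_{\min}^{1/2}\}$, then the square in \eqref{eq:eigs} is at most $\max\{1,\mu\}\le4\Lambda-1$. This gives the bound on the spectrum. The contraction factor follows because $B_tS$ is self-adjoint in the $S$-inner product.
\end{proof}

\begin{rem}
Let $\chi=\max c/\min c$. Applying Proposition \ref{prop:extension} to the coefficients $(\min c,p)$ shows that Theorem \ref{thm:main} also holds with ordinary length in \eqref{eq:size} and with $\chi\Lambda$ in place of $\Lambda$. We do not know whether the factor $\chi$ can be removed.
\end{rem}

\begin{rem}
The constant $K$ produced by the proof is far too large for practical use, and we give no efficient algorithm for finding the decomposition. The subgraphs may be disconnected, and we make no claim about the size of $\Gamma$. The theorem shows that no topology and no choice of coefficients forces the Dirichlet-Neumann method to degenerate on all balanced decompositions.
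\end{rem}

\section{Examples}\label{sec:examples}
In all examples $c=1$ and $p$ is constant.

\subsection{The circle}
Balance alone is not enough. Cut a circle of length four into unit arcs and assign them alternately to $\sG_1$ and $\sG_2$. In the continuous setting, the Schur complement of one arc has the eigenvalue $\sqrt p\tanh(\sqrt p/2)$ on $(1,1)$ and $\sqrt p\coth(\sqrt p/2)$ on $(1,-1)$. Hence $S_2^{-1}S_1$ has the eigenvalues $1$, $1$, $\tanh^2(\sqrt p/2)$ and $\coth^2(\sqrt p/2)$. By \eqref{eq:eigs}, $\kappa(B_tS)\ge1/(2p)$ for every $t\in[0,1]$. In contrast, two half circles give $S_1=S_2$ and $\kappa(B_tS)=1$.

\subsection{The star with three edges}
Next we show that Theorem \ref{thm:main} has no counterpart for equal weights.

\begin{prop}\label{prop:star}
Let $\sG$ be the star with three edges of unit length and let $0<p\le1/2$. For every decomposition with $|\sG_1|>1$ and $|\sG_2|>1$ we have
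\[
\kappa\big((S_1^{-1}+S_2^{-1})S\big)\ge\frac1{72p},
\]
both in the continuous setting and on every mesh whose nodes include the vertices and $\Gamma$.
\end{prop}
\begin{proof}
If both subgraphs were connected, they would meet in a single point, and one of them would lie within one edge. So by symmetry we may assume that $\sG_1$ is disconnected. Let $u_\Gamma$ equal one on one component of $\sG_1$ and zero on the others. Then $u_\Gamma^\top S_1u_\Gamma\le3p$. A shortest path from this component to the rest of $\sG_1$ lies in $\sG_2$ and has length at most two, so $u_\Gamma^\top S_2u_\Gamma\ge1/2$. Thus $\mu_{\min}\le6p$. By \eqref{eq:eigs}, the largest eigenvalue of $B_{1/2}S$ is at least $1/(24p)$.

To bound the smallest eigenvalue, let $\varphi$ equal $1/|\sG_1|$ on $\sG_1$ and $-1/|\sG_2|$ on $\sG_2$. It has mean zero, so there is a $\psi\in H^1(\sG)$ with $\int_{\sG}\psi'v'=\int_{\sG}\varphi v$ for all $v\in H^1(\sG)$. On a tree, $\psi'(x)$ is up to sign the integral of $\varphi$ over one side of $x$. Hence $|\psi'|\le1$. The functional
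\[
\int_{\sG_1}(\varphi v-\psi'v')=-\int_{\sG_2}(\varphi v-\psi'v')
\]
vanishes if $v|_\Gamma=0$, because $v\mathbf 1_{\sG_1}$ is then a test function. So it has the form $g^\top v_\Gamma$, and $g^\top\mathbf 1=1$. The Cauchy-Schwarz inequality gives
\[
(g^\top v_\Gamma)^2\le\Big(\frac1{p|\sG_i|}+|\sG_i|\Big)\fa_{\sG_i}(v)\le\frac2p\,\fa_{\sG_i}(v),\qquad i=1,2.
\]
Therefore $g^\top S_i^{-1}g\le2/p$, and $g^\top B_{1/2}g\le1/p$. On the other hand,
\[
g^\top S^{-1}g\ge\frac{(g^\top\mathbf 1)^2}{\mathbf 1^\top S\mathbf 1}\ge\frac1{3p}.
\]
The smallest eigenvalue of $B_{1/2}S$ is at most $g^\top B_{1/2}g/g^\top S^{-1}g\le3$, and the claim follows.
\end{proof}

\subsection{The interval}
A negative power of $\sigma$ is necessary in Proposition \ref{prop:extension}. Let $\sG=[0,1]$ and $p=1$. On a subgraph of length at most $\sigma$, the constant function one has energy at most $\sigma$. Any extension takes the value one at some point $x$, so its energy is at least $\tanh x+\tanh(1-x)\ge\tanh1$. The extension constant is therefore at least $\sigma^{-1}\tanh1$.

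\begin{thebibliography}{99}
\bibitem{AGM} D. G. Anderson, M. Gu and C. Melgaard, An efficient algorithm for unweighted spectral graph sparsification, arXiv:1410.4273.
\bibitem{AB} M. Arioli and M. Benzi, A finite element method for quantum graphs, \emph{IMA J. Numer. Anal.} 38 (2018), 1119--1163.
\bibitem{BR} M. Baker and R. Rumely, Harmonic analysis on metrized graphs, \emph{Canad. J. Math.} 59 (2007), 225--275.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012), 1704--1721.
\bibitem{BW} P. E. Bj{\o}rstad and O. B. Widlund, Iterative methods for the solution of elliptic problems on regions partitioned into substructures, \emph{SIAM J. Numer. Anal.} 23 (1986), 1097--1120.
\bibitem{CV} L. Caporaso and F. Viviani, Torelli theorem for graphs and tropical curves, \emph{Duke Math. J.} 153 (2010), 129--171.
\bibitem{Cinkir} Z. Cinkir, The tau constant and the edge connectivity of a metrized graph, arXiv:0901.1481.
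\bibitem{GHM} M. G\"ortz, F. Hellman and A. M{\aa}lqvist, Iterative solution of spatial network models by subspace decomposition, \emph{Math. Comp.} 93 (2024), 233--258.
\bibitem{Holden} S. Holden, K. J. Burns, D. Lecoanet, J. S. Oishi, B. P. Brown and G. M. Vasil, A scalable computational framework for PDEs on physical networks, arXiv:2611.09833.
\bibitem{Jones} P. W. Jones, Quasiconformal mappings and extendability of functions in Sobolev spaces, \emph{Acta Math.} 147 (1981), 71--88.
\bibitem{KKW} A. Kassel, R. Kenyon and W. Wu, Random two-component spanning forests, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51 (2015), 1457--1464.
\bibitem{KMS} M. Kov\'acs, G. Moln\'ar and M. A. Sz\'araz, Efficient generation of Gaussian random fields on metric graphs via domain decomposition and mass matrix lumping, arXiv:2605.02670.
\bibitem{KV} M. Kov\'acs and M. A. V\'aghy, Neumann-Neumann type domain decomposition of elliptic problems on metric graphs, arXiv:2402.05707.
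\bibitem{LS} H. Li and A. Schild, Spectral subspace sparsification, arXiv:1810.03224.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison-Singer problem, \emph{Ann. of Math.} 182 (2015), 327--350.
\bibitem{RSW} H. Richman, F. Shokrieh and C. Wu, Counting two-forests and random cut size via potential theory, arXiv:2308.03859.
\bibitem{ST} D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, \emph{SIAM J. Matrix Anal. Appl.} 35 (2014), 835--885.
\bibitem{TW} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
\bibitem{Wang} R. Wang, Uniform positivity of the tau invariant of metrized graphs, arXiv:2610.04994.
\end{thebibliography}

\end{document}
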